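# A Product Law for Robust Recovery of Low Rank Matrices from Rows and Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*— Row and column sketches recover a fixed $m\times n$ matrix of rank $r$ from $r(m+n)$ numbers. Restricted isometries do more: they approximate every matrix at once, to within a constant factor of its best rank-$r$ error. We ask what this stronger guarantee costs when a measurement may read only one row or one column. We show that $l$ measurements per column and $\tilde l$ per row are worth only $l\tilde l$ unrestricted ones. For $m\le n$, with $q$ unrestricted measurements added, the best approximation factor in the nuclear norm is of order $1+\sqrt{rn/(l\tilde l+q)}$. The lower bound covers every design and decoder, including adaptive designs. It is attained when $l,\tilde l\gtrsim r+\log n$ and $r\ge\log^2(en)$, and to within $\sqrt{\log n}$ for smaller $r$. In particular, a constant factor from rows and columns alone takes order $n\sqrt{rm}$ measurements, and nuclear norm minimization achieves this.**

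Keywords: Low-rank matrix recovery; local measurements; instance optimality; nuclear norm

## I. Introduction

Fazel, Candès, Recht and Parrilo [6] compared two ways of sensing a matrix $X_0\in\mathbb R^{m\times n}$. The first uses a map $\mathcal A$ with the Restricted Isometry Property (RIP). Write $e_r(X_0)$ for the nuclear norm distance from $X_0$ to the matrices of rank at most $r$. They proved that nuclear norm minimization obeys
$$\|\hat X-X_0\|_*\le \gamma\, e_r(X_0) \tag{1}$$
for exact data, and
$$\|\hat X-X_0\|_F\le \gamma_0\,\frac{e_r(X_0)}{\sqrt r}+\gamma_1\varepsilon \tag{2}$$
under noise of norm at most $\varepsilon$. These bounds are *universal*: one map serves every $X_0$. Order $r(m+n)$ Gaussian measurements suffice [2].

The second way records $SX_0$ and $\tilde SX_0^T$, where $\tilde S$ is fixed in advance or computed from $SX_0$. Each recorded number then depends on a single column or a single row, so sensors that hold different rows and columns need not communicate. As noted in [6], these schemes are not universal.

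In this paper we ask whether row and column measurements can achieve (1) and (2) if we are free to choose all of them, with a different sketch for each row and column. Let $m\le n$. Counting degrees of freedom suggests that $l$ measurements per column and $\tilde l$ per row should suffice once $ln+\tilde lm\gtrsim rn$. The correct condition turns out to be
$$l\,\tilde l\gtrsim rn .$$
For square matrices this means $n^{3/2}r^{1/2}$ measurements, the geometric mean of $rn$ and $n^2$. Below this threshold we determine how the best possible $\gamma$ grows.

Earlier guarantees for such measurements are of a different kind. Wagner and Zuk [18] study the sketches of [6] for a fixed matrix, and show by example that nuclear norm minimization can fail when whole rows and columns are observed. The noise analysis in [14] and the sharp bounds in [5] also concern a fixed matrix. Independent column sketches are treated in [15] under incoherence, and in [12] with an error bound that scales with the largest column norm and does not vanish with the noise.

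A row or column measurement has rank one and at most $n$ nonzero entries. Neither property is an obstacle by itself. Dense rank-one measurements give universal recovery at the optimal rate [1], [9], and Pauli measurements, with $n$ nonzero entries each, lose only logarithms [13]. The closest analogue of our lower bound that we know concerns vectors: kernels of sparse random matrices contain nearly sparse vectors [8]. We know of no earlier bound beyond $r(m+n)$ that applies to all row and column designs.

Section II gives the lower bounds and Section III the matching schemes. The main proofs are in the appendices.

### A. Notation

Throughout, $1\le r\le m\le n$. The $j$th column of $X$ is $x_j$, and $[X]_k$ is its $k$-term truncated SVD, with $[X]_0=0$. Thus $e_r(X)=\|X-[X]_r\|_*$. We write $\|X\|_{\rm col}=\sum_j\|x_j\|$ and $\|X\|_{\rm row}=\|X^T\|_{\rm col}$. Unmarked norms are Euclidean or operator norms. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. The letters $c,C$ denote positive absolute constants that may change between occurrences.

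## II. Limits of row and column sensing

*Definition 1:* A linear map $\mathcal A$ has *type* $(l,\tilde l,q)$ if its measurements consist of at most $ln$ that each depend on one column, at most $\tilde lm$ that each depend on one row, and at most $q$ arbitrary ones. Its *effective size* is
$$N=l\tilde l+q .$$

The measurements need not be spread evenly, and $l,\tilde l$ need not be integers. In this section we assume
$$r\le m/6,\qquad l\le m/6,\qquad \tilde l\le n/6,\qquad 0<N\le mn/36 . \tag{3}$$
Some such restriction is needed, since $l=0$ and $\tilde l=n$ allow the whole matrix to be read.

*Theorem 2:* Let $\mathcal A$ have type $(l,\tilde l,q)$, assume (3), and set $\kappa=\frac1{12}\sqrt{rn/N}$.

(a) There is a rank-one matrix $H$ with $\|H\|_F\ge1$ at Frobenius distance at most $12\sqrt{N/(mn)}$ from $\ker\mathcal A$.

(b) There is a nonzero $K\in\ker\mathcal A$ with $\|[K]_r\|_*\ge\kappa\, e_r(K)$.

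The proof is in Appendix I. Informally, a single large entry can be hidden from the measurements of its column by a perturbation of norm $\sqrt{l/m}$ in that column, and likewise for its row. These corrections can be absorbed into a rank-one matrix. Only the second round of corrections, of norm $\sqrt{l\tilde l/(mn)}$, counts as a departure from low rank. The proof obtains all corrections at once, for an arbitrary design, by averaging over random submatrices.

*1) Ideal case:* The convex program fails below the threshold even on matrices that are exactly low-rank.

*Corollary 3:* Under (3), if $N<rn/144$, then nuclear norm minimization fails to recover some matrix of rank at most $r$.

*Proof:* Here $\kappa>1$. The matrices $[K]_r$ and $[K]_r-K$ give the same data, and the second has strictly smaller nuclear norm. ■

*2) General $X_0$:* For (1) and (2), no other decoder can do better.

*Corollary 4:* Under (3), a decoder that obeys (1) for all $X_0$ has $\gamma\ge\max\{1,\kappa\}$. One that obeys (2) for all $X_0$ with $\varepsilon=0$ has $\gamma_0\ge\kappa$. The same holds for deterministic adaptive schemes whose every run has type $(l,\tilde l,q)$.

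*Proof:* Either guarantee forces the output $0$ on zero data. The error at $X_0=K$ is therefore $K$ itself. Both $\|K\|_*$ and $\sqrt r\|K\|_F$ are at least $\|[K]_r\|_*$, and $\|K\|_*\ge e_r(K)$. For an adaptive scheme, let $\mathcal A$ consist of the measurements made on input $0$. Input $K$ produces the same run. ■

A scheme with $p\le mn/6$ row and column measurements has type $(p/n,p/m,0)$, and hence $N=p^2/(mn)$. For $r\le m/6$ and $\gamma\ge1$, guarantee (1) therefore requires
$$p\ge\frac{n\sqrt{rm}}{12\,\gamma}. \tag{4}$$
This inequality is automatic when $p>mn/6$.

A measurement whose support is covered by $w$ rows and columns is a sum of $w$ row and column measurements. For such schemes (4) holds with $pw$ in place of $p$. So any scheme that attains (1) with constant $\gamma$ and $O(rn)$ measurements must contain a measurement that cannot be covered by fewer than order $\sqrt{m/r}$ rows and columns.

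*3) Measurement noise:* The effective size also governs sensitivity to noise.

*Corollary 5:* Under (3), a decoder that obeys (2) for all $X_0$ of rank at most one has
$$\gamma_1\|\mathcal A\|\ge\tfrac1{24}\sqrt{mn/N}.$$

*Proof:* Put $\varepsilon=12\|\mathcal A\|\sqrt{N/(mn)}$. By Theorem 2(a), $\|\mathcal A(H)\|\le\varepsilon$. Zero data are consistent with both $H$ and $0$, so $1\le\|H\|_F\le2\gamma_1\varepsilon$. ■

Theorem 2(a) also rules out the RIP. Suppose that $p\le mn/6$ row and column measurements satisfy $(1-\delta)\|X\|_F\le\|\mathcal A(X)\|\le(1+\delta)\|X\|_F$ on rank-one matrices. Testing on single columns and single rows gives $\|\mathcal A\|\le\sqrt2(1+\delta)$. Testing on $H$ then gives $p\ge\frac{1-\delta}{17(1+\delta)}\,mn$. The matching schemes therefore need a different analysis.

## III. Schemes that meet the limits

From now on $1\le l\le m$ and $1\le\tilde l\le n$ are integers. Put
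$$L=\log(en/\tilde l),\qquad \rho=\min\{rL,\ r+L^2\},\qquad \tau=\sqrt{mn/(l\tilde l)} .$$
Note that $r\le\rho$, and that $\rho\le2r$ when $r\ge L^2$.

### A. Above the threshold: nuclear norm minimization

We keep the row sketch of [6] and vary only the column sketch. Let $G_1,\dots,G_n\in\mathbb R^{l\times m}$ and $S\in\mathbb R^{\tilde l\times n}$ be independent standard Gaussian matrices.

- **Sensing:** Observe $y=\mathcal A(X_0)+z$ with $\|z\|\le\varepsilon$, where
$$\mathcal A(X)=\big(m^{-1/2}G_1x_1,\ \dots,\ m^{-1/2}G_nx_n,\ n^{-1/2}XS^T\big).$$
- **Recovery:** Let $\hat X$ minimize $\|X\|_*$ subject to $\|\mathcal A(X)-y\|\le\varepsilon$.

*Theorem 6:* If $l\tilde l\ge C\rho n$, then with probability at least $1-4e^{-\tilde l/64}$, for all $X_0$ and all admissible $z$,
$$\|\hat X-X_0\|_*\le4e_r(X_0)+C\sqrt\rho\,\tau\varepsilon . \tag{5}$$
If $l\tilde l\ge CrLn$, then on the same event
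$$\|\hat X-X_0\|_F\le C\,\frac{e_r(X_0)}{\sqrt r}+C\sqrt L\,\tau\varepsilon . \tag{6}$$

See Appendix II for the proof. When $m\ge\log n$ we have $\|\mathcal A\|\le C$ with high probability, so the noise term in (6) is within $\sqrt L$ of Corollary 5.

To minimize the total count, let $L_0=\log(em/r)$ and $\rho_0=\min\{rL_0,r+L_0^2\}$. Take $l=\lceil\beta m\rceil$ and $\tilde l=\lceil\beta n\rceil$ with $\beta=C\sqrt{\rho_0/m}$, or read the whole matrix if $\beta>1$. Then $L\le L_0$, and (5) holds with $O(n\sqrt{\rho_0m})$ measurements.

Comparing with (4), the number of row and column measurements needed for (1) with $\gamma=4$ is
$$\Theta\big(n\sqrt{rm}\big)\qquad\text{whenever }\ \log^2(em/r)\le r\le m/6 .$$
For smaller $r$ the two bounds differ by a factor of at most $C\sqrt{L_0}$.

### B. Below the threshold: the best approximation factor

For smaller budgets, Corollary 3 forces us to change the decoder.

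- **Sensing:** Take the measurements above without noise. Add an independent Gaussian sketch of length $\tilde l$ for each row, and $q\ge0$ dense Gaussian measurements. The resulting map $\mathcal A$ has type $(l,2\tilde l,q)$.
- **Recovery:** Let $\hat X$ minimize $e_r(X)$ subject to $\mathcal A(X)=\mathcal A(X_0)$.

This program is not convex. We use it only to identify what the data determine.

*Theorem 7:* If $l,\tilde l\ge C(r+\log(en))$, then with probability at least $1-1/n$, for all $X_0$,
$$\|\hat X-X_0\|_*\le C\left(1+\sqrt{n\min\Big\{\frac{\rho}{l\tilde l},\ \frac rq\Big\}}\ \right)e_r(X_0),$$
where $r/0=\infty$.

The proof is in Appendix III. Together with Section II it gives the product law.

*Corollary 8:* Assume (3) and $l,\tilde l\ge C(r+\log(en))$. Let $\gamma^\star$ be the infimum of the constants in (1) over all maps of type $(l,\tilde l,q)$ and all decoders. If $r\ge L^2$ or $q\ge l\tilde l$, then
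$$c\left(1+\sqrt{\frac{rn}{l\tilde l+q}}\right)\le\gamma^\star\le C\left(1+\sqrt{\frac{rn}{l\tilde l+q}}\right).$$
In the remaining cases this holds with an extra factor $\sqrt L$ on the right.

*Proof:* The lower bound is Corollary 4. For the upper bound, apply Theorem 7 with $\lfloor\tilde l/2\rfloor$ in place of $\tilde l$, which changes $L$ and $\rho$ by constant factors. The minimum in that theorem is at most $C\rho/N$, and it is at most $2r/N$ when $q\ge l\tilde l$. ■

## IV. Conclusions and Future Directions

For one fixed matrix, row and column measurements are as economical as any others. For the universal guarantees of [6], their value is the product $l\tilde l$ rather than their number $ln+\tilde lm$. This product sets the threshold for nuclear norm minimization, the best approximation factor for any decoder, and the sensitivity to noise.

We have not closed the factor $\sqrt L$ for very small ranks or in (6). We also do not know the sharp count for measurements that may read $w$ rows or columns, for which (4) gives only a lower bound.

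## Appendix I

**Proof of Theorem 2.** By (3) and continuity, there are $s,t\in(0,1]$ with
$$s\ge6l/m,\qquad t\ge6\tilde l/n,\qquad st=36N/(mn).$$
Form a set $I$ by including each row independently with probability $s$. Independently, form $J$ by including each column with probability $t$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{m\times n}$ onto the elements of $\ker\mathcal A$ supported in $I\times J$.

A column measurement vanishes on matrices supported in $I\times J$ unless its column lies in $J$, and similarly for rows. Counting constraints gives
$$\mathbb E\operatorname{tr}\Pi\ \ge\ st\,mn-t\,ln-s\,\tilde lm-q\ \ge\ \tfrac12st\,mn .$$

Let $\mathbb E_{ij}$ denote expectation conditional on $i\in I$ and $j\in J$, and set
$$\theta_{ij}=\mathbb E_{ij}\langle E_{ij},\Pi E_{ij}\rangle\in[0,1].$$
Since $\Pi E_{ij}=0$ unless $(i,j)\in I\times J$, we have $\sum_{i,j}\theta_{ij}=\mathbb E\operatorname{tr}\Pi/(st)\ge mn/2$. Hence at least $mn/3$ positions have $\theta_{ij}\ge1/4$. Call these positions good.

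Fix a good position, write $\theta=\theta_{ij}$ and $Y=\Pi E_{ij}$, and define
$$K^{ij}=\theta^{-1}\,\mathbb E_{ij}Y .$$
This matrix lies in $\ker\mathcal A$, and its $(i,j)$ entry is $1$.

The entry $Y_{ab}$ vanishes unless $(a,b)\in I\times J$. That event has conditional probability $\pi_{ab}=s^{\mathbf 1[a\ne i]}\,t^{\mathbf 1[b\ne j]}$. By Cauchy–Schwarz,
$$\theta^2(K^{ij}_{ab})^2\le\pi_{ab}\,\mathbb E_{ij}Y_{ab}^2 .$$
Because $\Pi$ is an orthogonal projector, $\mathbb E_{ij}\|Y\|_F^2=\theta$. Summing over $(a,b)$ gives
$$\sum_{a,b}\frac{(K^{ij}_{ab})^2}{\pi_{ab}}\le\frac1\theta\le4 .$$

List row $i$ and column $j$ first. The last bound then reads
$$K^{ij}=\begin{pmatrix}1&v^T\\u&W\end{pmatrix},\qquad \frac{\|u\|^2}s+\frac{\|v\|^2}t+\frac{\|W\|_F^2}{st}\le3 .$$
Split $K^{ij}=H^{ij}+Z^{ij}$, where
$$H^{ij}=\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}1&v^T\end{pmatrix},\qquad Z^{ij}=\begin{pmatrix}0&0\\0&W-uv^T\end{pmatrix}.$$
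With $\omega=\|W\|_F/\sqrt{st}$, the arithmetic–geometric mean inequality gives
$$\|Z^{ij}\|_F\le\sqrt{st}\,\Big(\omega+\frac{3-\omega^2}2\Big)\le2\sqrt{st}=12\sqrt{N/(mn)} . \tag{7}$$
This proves (a).

For (b), choose $r$ good positions in distinct rows and columns. Greedy selection succeeds because each choice excludes fewer than $2n$ positions and $r\le m/6$. Attach independent random signs to the chosen positions. Let $K,H,Z,D$ be the corresponding signed sums of $K^{ij},H^{ij},Z^{ij},E_{ij}$.

The matrix $D$ has rank $r$ and its nonzero singular values equal one. Hence $\|[K]_r\|_*\ge\langle K,D\rangle$, and so
$$\mathbb E\|[K]_r\|_*\ge\mathbb E\langle K,D\rangle=r .$$
Since $\operatorname{rank}H\le r$, we also have $e_r(K)\le\|Z\|_*\le\sqrt m\|Z\|_F$. By (7) and the independence of the signs,
$$\mathbb E\,e_r(K)\le\sqrt m\,\big(\mathbb E\|Z\|_F^2\big)^{1/2}\le12\sqrt{rN/n}=r/\kappa .$$
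Some choice of signs gives $K\ne0$. If every such choice had $\|[K]_r\|_*<\kappa\,e_r(K)$, averaging would give $r<r$. This proves (b). ■

## Appendix II

We use the following standard facts [4], [11].

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$, on a given side, with probability at most $e^{-u^2/2}$.
- An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. For $a\ge b$, its expected least singular value is at least $\sqrt a-\sqrt b$.
- For independent random signs $\xi_k$ and a bounded set of vectors $v$, the contraction principle gives $\mathbb E\sup_v\sum_k\xi_k|v_k|\le\mathbb E\sup_v\sum_k\xi_kv_k$.

The first lemma is a columnwise version of a standard argument; compare [17]. It does not require $m\le n$ or $l\le m$.

*Lemma 9:* Let $\mathcal T\subset\mathbb R^{m\times n}$ be compact, with $\|X\|_F\le R$ on $\mathcal T$. Put $w(\mathcal T)=\mathbb E\max_{X\in\mathcal T}\langle G,X\rangle$ for a standard Gaussian matrix $G$. With probability at least $1-e^{-u^2/2}$, every $X\in\mathcal T$ obeys
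$$\sqrt{2/\pi}\;l\,\|X\|_{\rm col}\le\sum_j\|G_jx_j\|_1+\sqrt l\,\big(2w(\mathcal T)+uR\big).$$

*Proof:* Let $g_{jk}$ be the rows of $G_j$. The left side is the mean of $\sum_{j,k}|\langle g_{jk},x_j\rangle|$. By symmetrization and contraction, the expected maximal shortfall from this mean is at most
$$2\,\mathbb E\max_{X\in\mathcal T}\sum_{j,k}\xi_{jk}\langle g_{jk},x_j\rangle=2\sqrt l\,w(\mathcal T).$$
The maximal shortfall is a $\sqrt lR$-Lipschitz function of the Gaussian entries, so concentration finishes the proof. ■

The second lemma concerns the common row sketch. For a single row, (8) is the Garnaev–Gluskin estimate [7]. Bound (9) removes its logarithm at larger ranks. The sparsification step is Maurey's empirical method, used in a similar way in [10].

*Lemma 10:* Suppose $\tilde l\ge4\log(en)$. With probability at least $1-3e^{-\tilde l/64}$, the following hold for every $X$ and every $r$, where $M=\|X\|_{\rm col}$ and $\eta=\|XS^T\|_F$:
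$$\|X\|_F\le C\,\frac{\sqrt L\,M+\eta}{\sqrt{\tilde l}}, \tag{8}$$
$$\|[X]_r\|_*\le C\,\frac{\sqrt\rho\,M+\sqrt r\,\eta}{\sqrt{\tilde l}}. \tag{9}$$

*Proof:* All columns of $S$ have norm at most $2\sqrt{\tilde l}$, except with probability $ne^{-\tilde l/2}\le e^{-\tilde l/4}$.

Put $h=\lfloor L\rfloor$ and fix $k\in\{1,h+1\}$. Let $b=c_0k\tilde l/L$ and $d=\lfloor b\rfloor$, where $c_0$ is a small absolute constant. Since $k\le2L$, we may assume $b\le\tilde l/4$. We show that
$$\|X-[X]_{k-1}\|_F\le CM/\sqrt b+4\eta/\sqrt{\tilde l}. \tag{10}$$
If $d=0$, this follows from $\|X\|_F\le M$. Assume $d\ge1$.

For a set $J$ of columns with $k\le|J|\le d$, define
$$f_J=\min\{\|S_JV\|_F:\ V^TV=I_k\}.$$
This function of $S$ is 1-Lipschitz, and its mean is at least $\sqrt k(\sqrt{\tilde l}-\sqrt d)\ge\frac12\sqrt{k\tilde l}$. Thus $f_J<\frac14\sqrt{k\tilde l}$ with probability at most $e^{-k\tilde l/32}$.

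The logarithm of the number of these sets is at most
$$b\log(en/b)\le c_0\big(2+\log(1/c_0)\big)k\tilde l\le k\tilde l/64$$
for small $c_0$. So, except with probability $e^{-k\tilde l/64}$, every $S_J$ with $|J|\le d$ has at most $k-1$ singular values below $\frac14\sqrt{\tilde l}$.

Now let $X\ne0$. Draw an index $j$ with probability $\|x_j\|/M$, and form the matrix whose only nonzero column is $Mx_j/\|x_j\|$, in position $j$. An average $X'$ of $d$ independent draws has mean $X$, and
$$\mathbb E\left(\|X-X'\|_F^2+\frac{\|(X-X')S^T\|_F^2}{4\tilde l}\right)\le\frac{2M^2}d .$$
Fix a realization that meets this bound. It is supported on a set $J$ of at most $d$ columns.

Let $P$ project onto the right singular vectors of $S_J$ with singular values below $\frac14\sqrt{\tilde l}$, extended by zero outside $J$. Then $\operatorname{rank}P\le k-1$, and
$$\|X'-X'P\|_F\le4\|X'S^T\|_F/\sqrt{\tilde l}.$$
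The triangle inequality gives $\|X-X'P\|_F\le13M/\sqrt d+4\eta/\sqrt{\tilde l}$. Since $d\ge b/2$, this proves (10).

Taking $k=1$ gives (8). Taking $k=h+1$ gives $\|X-[X]_h\|_F\le C(M+\eta)/\sqrt{\tilde l}$. Finally, we have both
$$\|[X]_r\|_*\le\sqrt r\,\|X\|_F$$
and
$$\|[X]_r\|_*\le\sqrt{\min\{h,r\}}\,\|X\|_F+\sqrt r\,\|X-[X]_h\|_F .$$
These yield (9) with $rL$ and with $r+L^2$, respectively, in place of $\rho$. ■

**Proof of Theorem 6.** The hypothesis implies $\tilde l\ge C\rho\ge CL$. Since $\log(en)=L+\log\tilde l$, Lemma 10 applies when $C$ is large.

Apply Lemma 9 to the nuclear norm unit ball, with $R=1$, $w(\mathcal T)\le2\sqrt n$ and $u=\sqrt n$. By Cauchy–Schwarz, $\sum_j\|G_jx_j\|_1\le\sqrt{lmn}\,\|\mathcal A(X)\|$. Hence, for all $X$,
$$\|X\|_{\rm col}\le C\sqrt{n/l}\,\|X\|_*+C\sqrt{mn/l}\,\|\mathcal A(X)\| .$$
Also $\|XS^T\|_F\le\sqrt n\|\mathcal A(X)\|\le\sqrt{mn/l}\,\|\mathcal A(X)\|$. Substituting into (9) and (8), and using $l\tilde l\ge C\rho n$ in the first, gives
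$$\|[X]_r\|_*\le\tfrac14\|X\|_*+C\sqrt\rho\,\tau\|\mathcal A(X)\|, \tag{11}$$
$$\|X\|_F\le C\sqrt{\frac{Ln}{l\tilde l}}\,\|X\|_*+C\sqrt L\,\tau\|\mathcal A(X)\| . \tag{12}$$

The rest is the usual null space argument [9], [16]. Set $\Delta=\hat X-X_0$, so that $\|\mathcal A(\Delta)\|\le2\varepsilon$. By optimality and Mirsky's singular value inequality,
$$\|X_0\|_*\ge\|X_0+\Delta\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(\Delta)| .$$
Splitting the sum at $i=r$ gives $e_r(\Delta)\le\|[\Delta]_r\|_*+2e_r(X_0)$. Therefore
$$\|\Delta\|_*\le2\|[\Delta]_r\|_*+2e_r(X_0),$$
and (11) yields (5). Inserting (5) into (12), with $l\tilde l\ge CrLn\ge C\rho n$, yields (6). ■

## Appendix III

**Proof of Theorem 7.** Put $\lambda=r+\log(en)$ and define
$$\varphi(X)=\sqrt\lambda\,\big(\|X\|_{\rm col}+\|X\|_{\rm row}\big)+\sqrt n\,e_{2r}(X),\qquad\mathcal T=\{X:\varphi(X)\le1\}.$$
The set $\mathcal T$ is compact and has Frobenius radius at most $\lambda^{-1/2}$. We first show that $w(\mathcal T)\le C$.

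Let $G$ be standard Gaussian. Let $B$ be the least number such that
$$\langle G,V\rangle\le B\sqrt{2^k\lambda}\,\|V\|_F$$
for every $k\ge0$ and every $V$ of rank at most $4r$ supported on at most $2^k$ rows and $2^k$ columns.

For a fixed support, the maximum of $\langle G,V\rangle$ over such $V$ of unit Frobenius norm is 1-Lipschitz in $G$. Its mean is at most $4\sqrt{2^kr}$. There are at most $n^{2^{k+1}}$ maximal supports. For $u\ge3$, a union bound gives
$$\Pr(B>4+u)\le\sum_{k\ge0}\exp\big(-2^k(u^2/2-2)\big).$$
Thus $\mathbb EB\le C$.

Given $X$, let $Y=[X]_{2r}$. Order the rows of $Y$ by decreasing norms $a_1\ge a_2\ge\cdots$, and its columns by decreasing norms $b_1\ge b_2\ge\cdots$. Pad both sequences with zeros. Let $Y^{(k)}$ be the restriction of $Y$ to its first $2^k$ rows and columns, and put $V_k=Y^{(k)}-Y^{(k-1)}$, with $Y^{(-1)}=0$.

Each $V_k$ has rank at most $4r$. Moreover $\|V_0\|_F\le a_1$, and for $k\ge1$,
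$$\|V_k\|_F\le2^{(k-1)/2}\big(a_{2^{k-1}}+b_{2^{k-1}}\big).$$
A decreasing nonnegative sequence satisfies $\sum_{k\ge0}2^ka_{2^k}\le2\sum_ia_i$. It follows that
$$\langle G,Y\rangle\le B\sqrt\lambda\sum_k2^{k/2}\|V_k\|_F\le4B\sqrt\lambda\,\big(\|Y\|_{\rm col}+\|Y\|_{\rm row}\big).$$

The matrix $Y$ is obtained from $X$ by an orthogonal projection on the left, and also by one on the right. Its column and row norms are therefore at most those of $X$. In addition, $\langle G,X-Y\rangle\le\|G\|\,e_{2r}(X)$. Hence $w(\mathcal T)\le4\,\mathbb EB+2\le C$.

Now apply Lemma 9 with $u=2\sqrt\lambda$ three times: to the independent column sketches, to the independent row sketches, and, if $q\ge1$, to the dense measurements. In the last case we regard $X$ as a single column of length $mn$. Except with probability $3e^{-2\lambda}$, every $K\in\ker\mathcal A$ satisfies
$$\max\Big\{\sqrt l\,\|K\|_{\rm col},\ \sqrt{\tilde l}\,\|K\|_{\rm row},\ \sqrt q\,\|K\|_F\Big\}\le C\varphi(K). \tag{13}$$

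Since $l$ and $\tilde l$ exceed a large multiple of $\lambda$, (13) shows that the first term of $\varphi(K)$ is at most $\varphi(K)/2$. Thus $\varphi(K)\le2\sqrt n\,e_{2r}(K)$, and (13) becomes
$$\|K\|_{\rm col}\le C\sqrt{n/l}\;e_{2r}(K),\qquad\sqrt q\,\|K\|_F\le C\sqrt n\;e_{2r}(K).$$

Combine the first bound with (9) at rank $2r$, where $\eta=0$. Combine the second with $\|[K]_{2r}\|_*\le\sqrt{2r}\|K\|_F$. We obtain
$$\|K\|_*\le C\left(1+\sqrt{n\min\Big\{\frac\rho{l\tilde l},\frac rq\Big\}}\ \right)e_{2r}(K). \tag{14}$$
The total failure probability is at most $3e^{-2\lambda}+3e^{-\tilde l/64}\le1/n$.

We conclude as in [3]. If $\mathcal A(X)=\mathcal A(X_0)$, then $X-X_0\in\ker\mathcal A$, and
$$e_{2r}(X-X_0)\le e_r(X)+e_r(X_0).$$
By (14), the feasible sublevel sets of $e_r$ are bounded, so a minimizer $\hat X$ exists. It satisfies $e_{2r}(\hat X-X_0)\le2e_r(X_0)$. Applying (14) to $K=\hat X-X_0$ proves the theorem. ■

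## References

[1] T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.*, 43(1):102–138, 2015.

[2] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57(4):2342–2359, 2011.

[3] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22(1):211–231, 2009.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

[5] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[6] M. Fazel, E. Candès, B. Recht, and P. Parrilo. Compressed sensing and robust recovery of low rank matrices. In *Proc. Asilomar Conference on Signals, Systems and Computers*, 2008.

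[7] A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 277(5):1048–1052, 1984.

[8] V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.

[9] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. arXiv:1507.07184, 2015.

[10] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19(3):881–904, 2017.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] K. Lee, R. S. Srinivasa, M. Junge, and J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205, 2021.

[13] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. In *Advances in Neural Information Processing Systems*, 2011.

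[14] A. Ma, D. Stöger, and Y. Zhu. Robust recovery of low-rank matrices and low-tubal-rank tensors from noisy sketches. arXiv:2206.00803, 2022.

[15] S. Nayer and N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. *IEEE Trans. Inform. Theory*, 69(2), 2023.

[16] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. In *Proc. IEEE International Symposium on Information Theory*, 2011.

[17] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 51(2):438–461, 2014.

[18] A. Wagner and O. Zuk. Low-rank matrix recovery from row-and-column affine measurements. arXiv:1505.06292, 2015.
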